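\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,float}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Reaching the noise level via Order Oracle: The exact complexity of optimizing a two-variable function on a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reaching the noise level via Order Oracle}
\institute{}
\maketitle

\begin{abstract}
An Order Oracle compares two values of a function and may answer arbitrarily when they differ by at most $\Delta$. For convex $M$-Lipschitz functions on a square with side $R$, we determine, up to absolute constants, the number of comparisons needed for every accuracy $\varepsilon$ with $\Delta\le\varepsilon\le MR/10$. It equals $\Theta(\rho^{-2}\log(2\rho MR/\varepsilon))$, where $\rho=1-\Delta/\varepsilon+\Delta/(MR)$. When $\rho<0$, no number of comparisons is enough. The algorithm is deterministic, and the lower bounds allow randomization. The earlier guarantee for this problem required smoothness, strong convexity, noise of order $\varepsilon^2$, and a product of two logarithms. We also show that in every fixed dimension a logarithmic number of comparisons gives error at most $1.21\Delta$, while from dimension $14$ on the error $\Delta$ cannot be guaranteed.
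\end{abstract}

\section{Introduction}

When a function is minimized from human feedback, often the only usable question is which of two points is better. The answer cannot be trusted if the two values are close. The Order Oracle of Lobanov et al. (2024) \cite{LGK} models this situation: it is correct whenever the values differ by more than $\Delta$. We ask how small an error can be guaranteed with such an oracle, and how many comparisons this takes.

Much is known for other oracles. In fixed dimension, $O(\log(1/\varepsilon))$ function values suffice, by the methods of Nemirovski and Yudin (1983) \cite{NY} and Protasov (1996) \cite{Pro}. For smooth functions and exact comparisons, Richt\'arik and Mahran (2026) \cite{RM} obtain accelerated rates, solving their two-dimensional subproblems in $O(\log^2(1/\varepsilon))$ comparisons. Lobanov (2026) \cite{Lob} needs $O(d\sqrt{L/\mu}\log(1/\varepsilon))$ exact comparisons in the strongly convex case. Jamieson et al. (2012) \cite{JNR} and Saha et al. (2021) \cite{SKM} allow random errors, which can be reduced by repeating a query. Risteski and Li (2016) \cite{RL} study how much adversarial noise in the values can be tolerated with polynomially many queries in high dimension. For the noise model considered here, Ajtai et al. \cite{AFHN} show that the best error of deterministic selection from an unstructured list is $2\Delta$.

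The closest work is that of Chervonenkis, Krasnov, Gasnikov and Lobanov (2024) \cite{CKGL}, who combine the golden ratio method with Nesterov's dichotomy \cite{PS}. On a segment they obtain error $O(\Delta\log(MR/\Delta))$. Their main theorem concerns $L$-smooth, $\mu$-strongly convex functions on a square. It gives accuracy $\varepsilon$ in $O(\log(MR/\varepsilon)\log(MR/\Delta))$ comparisons, provided that $\varepsilon$ is at least of order $LR\sqrt{\Delta\log(MR/\Delta)/\mu}$.

We drop smoothness and strong convexity, allow $\Delta$ to be as large as $\varepsilon$, and prove a matching lower bound (Theorem~\ref{th:main}). On the square, the optimal number of comparisons is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}l}
\hline
accuracy & comparisons\\
\hline
$\varepsilon\ge2\Delta$ & $\Theta(\log(MR/\varepsilon))$\\
$\varepsilon=(1+\eta)\Delta$, \ $\Delta/(MR)\le\eta\le1$ & $\Theta(\eta^{-2}\log(2\eta MR/\Delta))$\\
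$\varepsilon=\Delta$ & $\Theta((MR/\Delta)^2)$\\
$\varepsilon<\Delta/(1+\Delta/(MR))$ & no number suffices\\
\hline
\end{tabular}
\end{center}
The first row already improves on \cite{CKGL}, although a single logarithm is to be expected in view of \cite{NY,Pro}. The main contribution is the sharp threshold $\Delta$, together with the exact order of the cost of approaching it. To our knowledge, neither was known before. We also show that this threshold is special to low dimension (Theorem~\ref{th:high}).

\section{Definitions and designations}

Let $\Pi=[0,R]^d$ and $n=d+1$. The function $f:\Pi\to\mathbb R$ is convex and $M$-Lipschitz in the Euclidean norm, and $x^*$ is a fixed minimizer. An \emph{$\varepsilon$-solution} is a point $x\in\Pi$ with $f(x)-f(x^*)\le\varepsilon$. For $x,y\in\Pi$ the oracle returns
\[
\psi(x,y)=\sign\bigl(f(x)-f(y)+\delta(x,y)\bigr),\qquad|\delta(x,y)|\le\Delta .
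\]
The numbers $M,R,\Delta$ and $\varepsilon>0$ are known, while $f$ and $\delta$ are not. Let $N_d(\varepsilon)$ be the least worst-case number of calls with which a deterministic algorithm finds an $\varepsilon$-solution for all $f$ and $\delta$. Define $N_d^{\rm rand}(\varepsilon)$ in the same way for randomized algorithms with success probability at least $2/3$. Only oracle calls are counted. Put
\[
\rho=1-\frac\Delta\varepsilon+\frac\Delta{MR}.
\]

A comparison of $x$ and $y$ is one call. We say that $x$ \emph{beats} $y$ if $\psi(x,y)\le0$, and that $y$ beats $x$ otherwise. The upper bounds use only one property of the oracle:
\[
u\text{ beats }v\quad\Longrightarrow\quad f(u)\le f(v)+\Delta .
\]
A \emph{round robin} on a list compares every pair of entries once. Repeated points count as different entries. An entry $z$ with the most wins beats any other entry $y$ directly or through one intermediate entry, since otherwise $y$ would have more wins. Hence $f(z)$ is within $2\Delta$ of the best value in the list \cite{AFHN}.

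Let $S\subset\Pi$ be a nondegenerate simplex with vertices $v_1,\dots,v_n$ and centroid $b_S$. Every vector has a unique representation $u=\sum\alpha_iv_i$ with $\sum\alpha_i=0$. Define
\[
\|u\|_S=\max_i|\alpha_i|,\qquad P(S,r)=\{x\in\Pi:\|x-b_S\|_S\le r\},\qquad t(S)=\max_Sf .
\]
The set $P(S,r)$ is convex, and it contains $S$ if $r\ge1$. An \emph{$h$-net} of $X\subset P(S,r)$ is a maximal subset of $X$ whose points are more than $h$ apart in $\|\cdot\|_S$. Every point of $X$ is within $h$ of the net. By comparison of volumes, the net has at most $(1+2r/h)^d$ points.

We use two standard facts about these norms.
\begin{enumerate}
\item[(F1)] If $\|u\|_S\le1/n$, then $b_S+u\in S$.
\item[(F2)] If $S$ has the largest volume among simplices with vertices in a finite set $W$, then $\|w-w'\|_S\le2$ for all $w,w'\in\conv W$.
\end{enumerate}
The first holds because all barycentric coordinates of $b_S$ equal $1/n$. For the second, the barycentric coordinates of a point of $W$ are ratios of signed volumes, so they lie in $[-1,1]$. This is the argument behind barycentric spanners \cite{AK}.

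We also use Helly's theorem \cite[Theorem 21.6]{Roc}: finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.

In Sections \ref{sec:alg}--\ref{sec:square} we normalize $f$ so that
\[
\Delta=1,\qquad f(x^*)=0,
\]
assume $MR\ge1$, and put $D=40n$ and $\sigma=10^{-6}$.

\section{Main algorithms}\label{sec:alg}

The method has three parts. The first (Section~\ref{sec:contract}) builds a sequence of simplices that follow the level sets of $f$. One of them is \emph{flat}, meaning that $t(S)\le7$, and lies near $x^*$. Comparisons do not tell us which one it is.

The second (Section~\ref{sec:select}) turns such a simplex into a point with error strictly below $\Delta$, using a constant number of comparisons. It passes the barrier $2\Delta$ of \cite{AFHN} by returning a convex combination of the compared points. A similar gain from leaving the list of candidates is known in density estimation \cite{BKM}.

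The third (Section~\ref{sec:square}) goes through the simplices in reverse order and challenges the current answer with points around each of them. Once the right simplex has been passed, a lost challenge proves that the current simplex is flat too, so we can start afresh from it. For this reason errors do not accumulate.

All three parts rely on the following consequences of convexity.

\begin{lemma}\label{l:conv}
Let $S\subset\Pi$ be a nondegenerate simplex.
\begin{enumerate}
\item[(a)] Let $z\in\Pi$, $0<s\le1$ and $\|y-((1-s)z+sb_S)\|_S\le s/n$. Then $y\in(1-s)z+sS$, and $f(y)\le(1-s)f(z)+s\,t(S)$.
\item[(b)] Let $d\le2$, $0\le\tau\le1$, and let $x,y\in\Pi$ satisfy $\|x-y\|_S\le125$. If the set $x+\tau(S-b_S)$ lies in $\Pi$ and $f\le f(y)+1$ on it, then $f(x)\le f(y)+1-\tau/400$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (F1) and convexity. For (b), put $\kappa=\tau/375$ and $u=x+\kappa(x-y)$. Then $\|u-x\|_S\le\tau/n$, so $u\in x+\tau(S-b_S)$ by (F1). Since $x=(u+\kappa y)/(1+\kappa)$, we get $f(x)\le f(y)+1/(1+\kappa)\le f(y)+1-\tau/400$. \qed
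\end{proof}

\section{Simplex contraction method}\label{sec:contract}

\emph{Algorithm description}. We find a good point on a coarse net around the simplex and shrink the simplex towards it. We then enlarge the result to take account of the net points that beat one of its vertices. The enlargement lets the simplex stretch along a valley of $f$. This section applies in any dimension.

\begin{algorithm}[H]
\caption{$\mathrm{Contract}(S)$}
\begin{algorithmic}[1]
\STATE $G\gets$ a $1/(8n)$-net of $P(S,5)$
\STATE $z\gets$ a point with the most wins in a round robin on $G$
\STATE $S^\circ\gets\frac34z+\frac14S$
\STATE compare every point of $G$ with every vertex of $S^\circ$
\STATE $W\gets$ the vertices of $S^\circ$ and the points of $G$ that beat at least one of them
\RETURN a simplex $S'$ of largest volume with vertices in $W$
\end{algorithmic}
\end{algorithm}

The number of comparisons depends only on $d$.

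\begin{lemma}\label{l:step}
The simplex $S'$ is nondegenerate, lies in $\Pi$, and satisfies $P(S,5)\subset P(S',D)$. If $x^*\in P(S,5)$, then also:
\begin{enumerate}
\item[(a)] $t(S')\le t(S)/2+3$;
\item[(b)] if $t(S')>7$, every $u\in P(S,5)$ with $f(u)\le3$ lies in $P(S',4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item We have $S^\circ\subset\conv W\subset P(S,5)$, so $S'$ is nondegenerate and lies in $\Pi$. Note that $\|\cdot\|_{S^\circ}=4\|\cdot\|_S$. If $\|u\|_S\le1/(2n)$, then $b_{S^\circ}\pm u/2\in S^\circ$ by (F1), and so $\|u\|_{S'}\le2$ by (F2). Thus $\|\cdot\|_{S'}\le4n\|\cdot\|_S$. Every point of $P(S,5)$ is within $10$ of $b_{S'}$ in $\|\cdot\|_S$, which gives $P(S,5)\subset P(S',D)$.

\item Put $t=t(S)$ and $t^\circ=t(S^\circ)$. The point $\frac34x^*+\frac14b_S$ lies in $P(S,5)$, so Lemma~\ref{l:conv}(a) gives $\min_Gf\le t/4$. Hence $f(z)\le t/4+2$, and
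\[
t(S')\le t^\circ+1\le\tfrac34(t/4+2)+t/4+1\le t/2+3 .
\]

\item Let $t(S')>7$, so that $t^\circ>6$, and let $u$ be as in (b). Some $y\in G$ is within $1/(2n)$ of $(u+b_{S^\circ})/2$ in $\|\cdot\|_{S^\circ}$. By Lemma~\ref{l:conv}(a), $y=(u+w)/2$ for some $w\in S^\circ$, and
\[
f(y)\le(3+t^\circ)/2<t^\circ-1 .
\]
So $y$ beats the vertex of $S^\circ$ with the largest value, and $y\in W$. By (F2), $\|u-b_{S'}\|_{S'}\le\|y-w\|_{S'}+\|y-b_{S'}\|_{S'}\le4$. \qed
\end{enumerate}
\end{proof}

Let $S_0$ be a simplex of largest volume whose vertices are vertices of $\Pi$. Put
\begin{equation}\label{eq:chain}
m=\lceil\log_2(2\sqrt d\,MR)\rceil,\qquad S_l=\mathrm{Contract}(S_{l-1})\quad(1\le l\le m),
\end{equation}
and write $b_l$ for the centroid of $S_l$. Let $k$ be the first index with $x^*\notin P(S_k,5)$, and let $k=m$ if there is none. By (F2), $P(S_0,2)=\Pi$, so $k\ge1$. The index $k$ is used only in the analysis.

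\begin{theorem}\label{th:chain}
We have $t(S_k)\le7$. Moreover, for $1\le l\le k$:
\begin{enumerate}
\item[(A)] $t(S_l)\le2^{m-l}+6\le7\cdot2^{m-l}$;
\item[(B)] $x^*\in P(S_l,D)$;
\item[(C)] either $t(S_l)\le7$, or every $u\in\Pi$ with $f(u)\le3$ lies in $P(S_l,4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $1\le l\le k$ we have $x^*\in P(S_{l-1},5)$, so Lemma~\ref{l:step} applies to step $l$. This gives (B). Together with $t(S_0)\le\sqrt d\,MR\le2^m$, it gives (A).

Statement (C) holds for $l=0$, and we proceed by induction. If $t(S_l)>7$, then $t(S_{l-1})>7$ by Lemma~\ref{l:step}(a). Hence $\{f\le3\}\subset P(S_{l-1},4)$, and Lemma~\ref{l:step}(b) gives $\{f\le3\}\subset P(S_l,4)$.

Finally, $t(S_k)\le7$ follows from (A) if $k=m$. Otherwise $x^*\notin P(S_k,4)$, and it follows from (C). \qed
\end{proof}

\section{Selection method on a flat simplex}\label{sec:select}

Here $d\le2$. We begin with three points. If they beat each other in a cycle, their centroid is within $\Delta$ of the best of them. We need a strict gain, and one more comparison provides it.

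\begin{lemma}\label{l:three}
Given $y_1,y_2,y_3\in\Pi$, four comparisons suffice to produce a point $p\in\conv\{y_1,y_2,y_3\}$ with the following property. If all $f(y_i)\le10$, then $f(p)\le\min_if(y_i)+110/111$.
\end{lemma}

\begin{proof}
Run a round robin. Write $u\preceq(a_1,a_2,a_3)$ if $f(u)-f(y_i)\le a_i$ for $i=1,2,3$. Such bounds are preserved under convex combinations. After renumbering, there are two cases.
\begin{enumerate}
\item The point $y_1$ beats both others, and $y_2$ beats $y_3$. Then
\[
y_1\preceq(0,1,1),\qquad y_2\preceq(10,0,1),\qquad y_3\preceq(10,10,0).
\]
For $p=(100y_1+10y_2+y_3)/111$, all three bounds equal $110/111$.

\item The point $y_1$ beats $y_2$, $y_2$ beats $y_3$, and $y_3$ beats $y_1$. Then
\[
y_1\preceq(0,1,2),\qquad y_2\preceq(2,0,1),\qquad y_3\preceq(1,2,0).
\]
The midpoint $w=(y_2+y_3)/2$ satisfies $w\preceq(\frac32,1,\frac12)$. Compare it with $y_1$.
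\begin{enumerate}
\item If $w$ wins, then $w\preceq(1,1,\frac12)$. For $p=(6w+2y_1+y_2)/9$, all three bounds equal $8/9$.
\item If $y_1$ wins, then $y_1\preceq(0,1,\frac32)$. For $p=(6y_1+5y_2+4y_3)/15$, all three bounds equal $14/15$. \qed
\end{enumerate}
\end{enumerate}
\end{proof}

\emph{Algorithm description}. For every set $I$ of at most $n$ points of a net, we construct a point $x_I$ that is almost as good as each of them. Points of $I$ whose values cannot be bounded through comparisons with $S$ are kept out of Lemma~\ref{l:three}. Helly's theorem then yields one point that serves the whole net.

\begin{algorithm}[H]
\caption{$\mathrm{Select}(S)$}\label{alg:select}
\begin{algorithmic}[1]
\STATE $G\gets$ a $\sigma/(7n)$-net of $P(S,D)$
\FOR{every nonempty $I\subset G$ with $|I|\le n$}
\STATE run a round robin on the points of $I$ and the vertices of $S$
\STATE $V\gets$ the vertices of $S$; \ $J\gets\emptyset$
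\STATE while some $y\in I\setminus J$ has beaten a member of $V$, add $y$ to $J$ and to $V$
\STATE $p\gets b_S$ if $J=\emptyset$; otherwise $p\gets$ the point of Lemma~\ref{l:three} for $J$, with entries repeated if necessary
\STATE $x_I\gets0.999\,p+0.001\,b_S$
\ENDFOR
\RETURN a point of $\bigcap_{y\in G}C_y$, where $C_y=\conv\{x_I:y\in I\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:select}
Algorithm~\ref{alg:select} always returns a point $x\in\Pi$ after $O(1)$ comparisons. If $t(S)\le7$ and $x^*\in P(S,D)$, then $f(x)\le1-\sigma$.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item The size of $G$ is bounded by a constant. For $|I|\le n$, the sets $C_y$ with $y\in I$ share the point $x_I$. By Helly's theorem, the intersection in the last line is nonempty, whatever the answers were.

\item Let $t(S)\le7$. We claim that
\begin{equation}\label{eq:xI}
f(x_I)\le f(y)+1-2\sigma\qquad\text{for all }y\in I .
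\end{equation}
Each addition to $V$ raises $\max_Vf$ by at most $1$, so $f\le7+n\le10$ on $V$. If $y\in J$, then Lemma~\ref{l:three} and $f(y)\ge0$ give
\[
f(x_I)-f(y)\le110/111+0.007<1-2\sigma .
\]
If $y\in I\setminus J$, then every member of $V$ beat $y$. Hence $f\le f(y)+1$ on $\conv V$, which contains $p$ and $S$. Since $\|y-b_S\|_S\le D\le120$, Lemma~\ref{l:conv}(b) with $\tau=1$ gives $f(b_S)\le f(y)+1-1/400$. Thus $f(x_I)\le f(y)+1-0.001/400$, and \eqref{eq:xI} is proved.

\item By \eqref{eq:xI} and convexity, $f(x)\le\min_Gf+1-2\sigma$. Lemma~\ref{l:conv}(a) with $z=x^*$ and $s=\sigma/7$ gives $\min_Gf\le\sigma$. \qed
\end{enumerate}
\end{proof}

\section{Method for finding the minimum on a square}\label{sec:square}

Let $d\le2$, and let the target accuracy be $1+\eta$, where $0\le\eta\le1$. Let $l_0$ be the smallest integer $l\ge1$ with $2^{l-m}\ge\eta$, and put $\beta=2^{l_0-m}$. Then $l_0\le m$ and
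\begin{equation}\label{eq:beta}
\max\{\eta,2^{-m}\}\le\beta\le2\max\{\eta,2^{-m}\}.
\end{equation}
For $1\le l\le m$ define
\[
\tau_l=\begin{cases}0,&l<l_0,\\[2pt] \dfrac{\sigma}{28}\,\beta\,2^{(l-l_0)/2},&l\ge l_0,\end{cases}
\qquad\qquad s_l=\frac17\max\Bigl\{\eta,\frac{\tau_l}{400}\Bigr\}.
\]
These numbers satisfy
\begin{equation}\label{eq:tau}
\sum_{l=1}^m7\cdot2^{m-l}\tau_l\le\frac\sigma4\sum_{j\ge0}2^{-j/2}<\sigma .
\end{equation}
In particular, $\sum\tau_l<1$. If some index $l\ge1$ is smaller than $l_0$, then $\eta>\beta/2$. Hence $0<s_l\le1/7$ for all $l$.

\emph{Algorithm description}. A \emph{restart at level $l$} calls $\mathrm{Select}(S_l)$ and sets
\begin{equation}\label{eq:restart}
x\gets\Bigl(1-\sum_{j\le l}\tau_j\Bigr)\mathrm{Select}(S_l)+\sum_{j\le l}\tau_jb_j .
\end{equation}
This shift leaves room for small copies of the simplices $S_j$ around $x$. Their vertices, together with $x$, form the set
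\[
V_l(x)=\{x\}\cup\{x+\tau_j(v-b_j):\ l_0\le j\le l,\ v\text{ a vertex of }S_j\}.
\]
At level $l$ we compare $V_l(x)$ with a net of a ring around $S_l$, and restart after any loss. A win by all vertices of a small simplex gives a strict gain at its centroid. This gain pays for the coarseness of the net, even when $\eta=0$.

\begin{algorithm}[H]
\caption{Search down to the noise level}\label{alg:main}
\begin{algorithmic}[1]
\STATE construct $S_0,\dots,S_m$ by \eqref{eq:chain}
\STATE restart at level $m$
\FOR{$l=m-1,\dots,1$}
\STATE $Y_l\gets$ an $(s_l/n)$-net of $P(S_l,D)\setminus P(S_l,4)$ in $\|\cdot\|_{S_l}$
\STATE compare every point of $V_l(x)$ with every point of $Y_l$
\IF{$x\notin P(S_l,5)$, or a point of $Y_l$ wins a comparison}
\STATE restart at level $l$
\ENDIF
\ENDFOR
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Algorithm~\ref{alg:main} queries only points of $\Pi$, makes $O(l_0\beta^{-d})$ comparisons, and returns a point with $f(x)\le1+\eta$.
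\end{theorem}

\begin{proof}
\begin{enumerate}
\item After a restart at level $l$, each point of $V_l(x)$ is obtained from \eqref{eq:restart} by replacing at most one $b_j$ with a vertex of $S_j$. It is therefore a convex combination of points of $\Pi$. Since $V_{l-1}(x)\subset V_l(x)$, all queries lie in $\Pi$.

\item We show that for $l=k,k-1,\dots,1$, after level $l$ has been processed,
\begin{equation}\label{eq:inv}
f(x)\le1+\eta\qquad\text{and}\qquad f\le2\ \text{ on }V_l(x).
\end{equation}
Level $m$ consists of the initial restart. Nothing is claimed about levels above $k$.

Suppose that a restart occurs at a level $l\le k$ with $t(S_l)\le7$. By (B) and Lemma~\ref{l:select}, the selected point has value at most $1-\sigma$. By step 1, (A) and \eqref{eq:tau}, on $V_l(x)$ we have
\[
f\le1-\sigma+\sum_{j\le l}\tau_j\,t(S_j)\le1 .
\]
So every such restart establishes \eqref{eq:inv}.

\item Consider level $k$. Since $t(S_k)\le7$, step 2 applies if there is a restart. Suppose there is none. Then $k<m$, and so $x^*\in P(S_k,D)\setminus P(S_k,5)$. The point $q=(1-s_k)x^*+s_kb_k$ satisfies
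\[
4<\tfrac67\cdot5<\|q-b_k\|_{S_k}\le D .
\]
Hence some $y\in Y_k$ is within $s_k/n$ of $q$. By Lemma~\ref{l:conv}(a), $f(y)\le7s_k\le1$.

All points of $V_k(x)$ beat $y$, so $f\le f(y)+1\le2$ on their convex hull. This hull contains $x+\tau_k(S_k-b_k)$. Also $x\in P(S_k,5)$, so $\|x-y\|_{S_k}\le D+5\le125$. By Lemma~\ref{l:conv}(b),
\[
f(x)\le7s_k+1-\tau_k/400\le1+\eta .
\]
This proves \eqref{eq:inv} for $l=k$.

\item Let $l<k$, and assume \eqref{eq:inv} for level $l+1$. If there is no restart, \eqref{eq:inv} persists. If there is one, then some point outside $P(S_l,4)$ has value at most $3$. It is either $x$ itself, or a point of $Y_l$ that beat a point of $V_l(x)$. By (C), $t(S_l)\le7$, and step 2 applies. This completes the induction.

\item The calls to Contract and Select cost $O(m)$ comparisons, and $m=l_0+\log_2(1/\beta)=O(l_0\beta^{-d})$. At level $l$ we have $|Y_l|=O(s_l^{-d})$. For $l<l_0$ we have $|V_l(x)|=1$ and $s_l\ge\beta/14$, so these levels cost $O(l_0\beta^{-d})$ in total. For $l=l_0+j$ we have $|V_l(x)|\le1+n(j+1)$ and $s_l=\Omega(\beta2^{j/2})$. These levels cost
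\[
O\Bigl(\beta^{-d}\sum_{j\ge0}(j+1)2^{-jd/2}\Bigr)=O(\beta^{-d})
\]
in total. \qed
\end{enumerate}
\end{proof}

\section{Optimality of the method}

We return to an arbitrary noise level $\Delta$. A table of answers $\psi$ is produced by some admissible noise function if, on every pair, it is either exact or satisfies
\begin{equation}\label{eq:adm}
\psi(x,z)\le0\Rightarrow f(x)<f(z)+\Delta,\qquad\psi(x,z)\ge0\Rightarrow f(z)<f(x)+\Delta .
\end{equation}
Indeed, in the latter case take $\delta=-\Delta$, $\delta=\Delta$ or $\delta=f(z)-f(x)$ for the answers $-1$, $+1$ and $0$, respectively.

\begin{theorem}\label{th:lower}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] If $\Delta\le MR$ and $\rho<0$, then $N_d^{\rm rand}(\varepsilon)=\infty$.
\item[(b)] If $0\le\Delta\le\varepsilon\le MR/10$, then $N_d^{\rm rand}(\varepsilon)=\Omega(\rho^{-d}\log(2\rho MR/\varepsilon))$, with a constant depending only on $d$.
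\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item For (a), choose $0<\Delta'<\Delta$ with $\varepsilon/\Delta'+\varepsilon/(MR)<1$. The functions $Mx_1$ and $\Delta'(1-x_1/R)$ have disjoint sets of $\varepsilon$-solutions. The exact answers for the first are admissible for the second, by \eqref{eq:adm}. So an algorithm succeeds on one of them with probability at most $1/2$.

\item For (b), rescale so that $R=\varepsilon=1$ and $M=K\ge10$. Then
\[
\max\{1-\Delta,1/K\}\le\rho\le1 .
\]
Fix an algorithm that makes at most $N$ calls. First let $\rho>1/40$. Consider the functions $K|x_1-a|$, where $a=0,3/K,6/K,\dots\le1$, with exact answers. There are at least $K/3$ of them, and their solution sets are disjoint. For each random seed the algorithm has at most $3^N$ outputs. Hence $3^N\ge2K/9$, which is enough.

\item Now let $\rho\le1/40$. For $r=2^{-j}$, $1\le j\le\log_2(2K\rho)$, let $y$ range over the grid with step $13\rho r$ in $[r,3r/2]^d$ that contains $(r,\dots,r)$. The total number of points $y$ is
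\[
H\ge\tfrac12(26\rho)^{-d}\log_2(2K\rho).
\]
For each of them put
\[
f_y(x)=(1+3\rho)\max\Bigl\{\max_i\frac{|x_i-y_i|}{y_i},\ \frac{2\|x\|_\infty}r-3\Bigr\}.
\]
This function is convex, and its minimum is $f_y(y)=0$. Since $1/r\le2K\rho$, its Lipschitz constant is at most $4(1+3\rho)K\rho\le K$.

Let $E_y=\{x\in\Pi:f_y(x)\le4\rho\}$. Its points satisfy $\|x-y\|_\infty\le6\rho r$. The sets $E_y$ are therefore pairwise disjoint. For equal $r$ this follows from the grid step, and for different $r$ from $3/2+6\rho<2(1-6\rho)$.

\item Let $g(x)=K\|x\|_\infty$. We claim that the exact answers for $g$ are admissible for $f_y$ on all pairs outside $E_y$. If $x_i\le2y_i$, then $|x_i-y_i|/y_i\le1$. Otherwise $x_i\ge2r$, and $|x_i-y_i|/y_i\le x_i/r-1\le2x_i/r-3$. Thus, if $\|x\|_\infty\le\|z\|_\infty$ and $z\notin E_y$, then
\[
f_y(x)\le\max\{1+3\rho,\ f_y(z)\}<f_y(z)+\Delta,
\]
because $f_y(z)>4\rho$ and $\Delta\ge1-\rho$. This verifies \eqref{eq:adm}. Let the oracle for $f_y$ answer as for $g$ on these pairs, and exactly on all others.

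\item A solution for $g$ has $\|x\|_\infty\le1/K\le2\rho r$. At such a point, $f_y(x)\ge(1+3\rho)(1-2\rho)>1$, so it is not a solution for $f_y$. For a fixed seed, the run on $g$ queries at most $2N$ of the sets $E_y$. For every other $y$, the run on $f_y$ is identical to it. The success probability on $f_y$, averaged over $y$, is therefore at most $1/3+2N/H$. Hence $N\ge H/6$. \qed
\end{enumerate}
\end{proof}

\begin{remark}
The inequalities in part (a) are strict. They survive a slight decrease of the slopes and the addition of $\frac\mu2\|x\|^2$ with small $\mu$. Thus the theorem of \cite{CKGL}, whose proof treats minimizers on segments as stationary points, cannot hold as printed for almost linear functions, where its condition permits $\varepsilon\ll\Delta$. We do not use that theorem.
\end{remark}

The upper and lower bounds together give the main result.

\begin{theorem}\label{th:main}
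Let $d\in\{1,2\}$ and $0\le\Delta\le\varepsilon\le MR/10$. For convex $M$-Lipschitz functions on $[0,R]^d$, both $N_d(\varepsilon)$ and $N_d^{\rm rand}(\varepsilon)$ equal
\[
\Theta\Bigl(\rho^{-d}\log\frac{2\rho MR}\varepsilon\Bigr),\qquad\rho=1-\frac\Delta\varepsilon+\frac\Delta{MR},
\]
with absolute constants.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{th:lower}(b). For the upper bound, $\bar\Delta=\max\{\Delta,\varepsilon/2\}$ is also a valid noise level. Divide $f$ by $\bar\Delta$ and apply Theorem~\ref{th:upper} with $\eta=\varepsilon/\bar\Delta-1\in[0,1]$. Then $2^m=\Theta(MR/\varepsilon)$.

If $\Delta<\varepsilon/2$, then $\beta=1$ and $1/2<\rho\le1$. Otherwise $\rho=\eta/(1+\eta)+\Delta/(MR)$. In both cases \eqref{eq:beta} gives $\beta=\Theta(\rho)$. Finally, $2^{l_0}=\beta2^m=O(\rho MR/\varepsilon)$ and $\rho MR/\varepsilon\ge1$, so $l_0=O(\log(2\rho MR/\varepsilon))$. \qed
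\end{proof}

\section{Optimizing in higher dimensions}

The essential use of $d\le2$ was that Helly's theorem reduces selection to three points. With more points, cyclic answers force a larger error, but only by a small factor. For $d\ge3$ put
\[
\gamma_d=\frac{1+\sqrt{1+(1-2/d)^2}}2<\frac{1+\sqrt2}2<1.21 .
\]
Let $c_d>1$ be the root of $\sqrt{c(c-1)}+c/d=1/2$. Since $\sqrt{\gamma_d(\gamma_d-1)}=1/2-1/d$, we have $c_d<\gamma_d$.

\begin{lemma}\label{l:game}
Let $d\ge3$. Let $U_1,\dots,U_n$ be convex Lipschitz functions on a simplex $\Sigma$ with vertices $e_1,\dots,e_n$, and let $U_i(e_i)=0$. Suppose that for all $u,v\in\Sigma$,
\begin{equation}\label{eq:alt}
U_i(u)\le U_i(v)+1\ \text{ for all }i,\quad\text{or}\quad U_i(v)\le U_i(u)+1\ \text{ for all }i .
\end{equation}
Then $\min_\Sigma\max_iU_i\le c_d$.
\end{lemma}

\begin{proof}
Let the minimum $c$ be attained at $u_0$, and assume $c>1$. Call $i$ active if $U_i(u_0)=c$. Extend the $U_i$ to convex Lipschitz functions on the affine hull of $\Sigma$. The subgradient optimality condition gives, for the active $i$, weights $\lambda_i\ge0$ with sum $1$ and affine functions $\ell_i\le U_i$ such that
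\[
\ell_i(u_0)=c,\qquad\sum_i\lambda_i\ell_i\ge c\ \text{ on }\Sigma .
\]
Put $h=\frac12+c-\sqrt{c(c-1)}$, and note that $h\ge1$. For active $i\ne j$, let $a=\ell_i(e_j)$ and $a'=\ell_j(e_i)$, where $a\ge a'$ without loss of generality. We claim that $a+a'\le2h$. This is clear if $a\le1$, so let $a>1$.

Since $U_j(u_0)>U_j(e_j)+1$, condition \eqref{eq:alt} gives $a\le U_i(e_j)\le c+1$. Write $a=1+sc$ with $0<s\le1$. For $0\le s'<s$, the point $u=(1-s')e_i+s'u_0$ satisfies $U_i(u)\le s'c<U_i(e_j)-1$. By \eqref{eq:alt}, $\ell_j(u)\le U_j(u)\le1$. Letting $s'\to s$ gives $(1-s)a'+sc\le1$. In particular $s<1$, and
\[
a+a'\le1+2c-c(1-s)-\frac{c-1}{1-s}\le2h .
\]
The claim is proved. Using also $\ell_i(e_i)\le0$, we obtain
\[
c\le\sum_{i,j}\lambda_i\lambda_j\ell_i(e_j)\le\Bigl(1-\sum_i\lambda_i^2\Bigr)h\le\frac d{d+1}\,h .
\]
This rearranges to $\sqrt{c(c-1)}+c/d\le1/2$, so $c\le c_d$. \qed
\end{proof}

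\begin{theorem}\label{th:high}
\begin{enumerate}
\item[(a)] For $d\ge3$ and $\gamma_d\Delta\le\varepsilon\le MR/10$, we have $N_d(\varepsilon)=\Theta(\log(MR/\varepsilon))$, with constants depending only on $d$.
\item[(b)] Let $d$ be even, let $\gamma<\frac{14d}{13(d+1)}$, and let $MR/\Delta$ be sufficiently large in terms of $d$ and $\gamma$, with $\Delta>0$. Then every algorithm, with any number of comparisons, has expected error greater than $\gamma\Delta$ on some instance. In particular, the error $\Delta$ cannot be guaranteed in any dimension $d\ge14$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item The lower bound in (a) follows from Theorem~\ref{th:lower}(b). For the upper bound, use $\varepsilon/\gamma_d$ as the noise level, and normalize it to $1$ and $f(x^*)$ to $0$. We first replace Lemma~\ref{l:three}. Choose $\theta\in(0,1)$ with
\[
\gamma':=(1+2\theta)c_d+\theta(7+n)<\gamma_d .
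\]
Let $y_1,\dots,y_n\in\Pi$ have mean $\bar y$. On the standard simplex $\Sigma$ of weights, put $y(u)=(1-\theta)\sum u_iy_i+\theta\bar y$ and $g(u)=f(y(u))$.

Suppose that all $f(y_i)\le7+n$. The convex function $u\mapsto f(\sum u_iy_i)$ takes values in $[0,7+n]$ on $\Sigma$, and $g$ evaluates it on a shrunken copy of $\Sigma$. Hence $g$ is $\Lambda$-Lipschitz, with $\Lambda$ depending only on $d$ and $\theta$. Also $g(e_i)\le f(y_i)+\theta(7+n)$.

Run a round robin on the points $y(u)$, with $u$ in a Euclidean $\theta/\Lambda$-net of $\Sigma$. Let $\mathcal F$ consist of all convex $\Lambda$-Lipschitz functions $g'$ on $\Sigma$ such that $g'(u)\le g'(v)+1$ whenever $y(u)$ beat $y(v)$. This class always contains the constants, and under our supposition it contains $g$. Define
\[
U_i(u)=\sup_{g'\in\mathcal F}\frac{g'(u)-g'(e_i)}{1+2\theta}.
\]
Passing from $u$ and $v$ to the nearest net points verifies \eqref{eq:alt}. Let $u_0$ minimize $\max_iU_i$. By Lemma~\ref{l:game}, the point $p=y(u_0)$ satisfies $f(p)\le\min_if(y_i)+\gamma'$.

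\item In Algorithm~\ref{alg:select}, use this procedure in place of Lemma~\ref{l:three}, set $x_I=p$, and replace $\sigma$ by $\gamma_d-\gamma'$. Suppose $t(S)\le7$. Then $f(x_I)\le f(y)+\gamma'$ for $y\in J$. For $y\in I\setminus J$ we have $f(x_I)\le f(y)+1$, since $p\in\conv V$. As in Lemma~\ref{l:select}, Select now returns a point with value at most $\gamma_d$ whenever $t(S)\le7$ and $x^*\in P(S,D)$.

Run Algorithm~\ref{alg:main} with $\eta=\gamma_d-1$ and all $\tau_l=0$, so that $V_l(x)=\{x\}$. The proof of Theorem~\ref{th:upper} applies with two simplifications. A restart at a flat level $l\le k$ gives $f(x)\le1+\eta$ directly. In step 3, the inequality $f(x)\le f(y)+1\le1+\eta$ replaces Lemma~\ref{l:conv}(b). Each of the $m$ levels costs a number of comparisons depending only on $d$. This proves (a).

\item For (b), take $R=1$ and a nondegenerate simplex $\Sigma\subset\Pi$ with vertices $v_i$, $i\in\mathbb Z_n$. Define affine functions by
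\[
\ell_i(v_j)=\begin{cases}0,&j=i,\\ 16/13,&j-i\in\{1,\dots,d/2\},\\ 12/13,&\text{otherwise.}\end{cases}
\]
Their average is the constant $\frac{14d}{13(d+1)}$, and they all agree at the centroid. If $\ell_i(v_j)=16/13$, then $\ell_j(v_i)=12/13$. In that case the function $h_{ij}=\frac14\ell_i-\frac34\ell_j$ takes values in $[-9/13,4/13]$ at all vertices.

Let $\theta>0$, and let $\Sigma_\theta$ be the dilation of $\Sigma$ about its centroid by the factor $1+\theta$. On $\Sigma_\theta$, any two values of $h_{ij}$ differ by at most $1+\theta$, and $|\ell_i-\ell_j|\le\frac{16}{13}(1+\theta)$. Let $w$ be a multiple of the distance to $\Sigma$, so large that $w\ge\max_i\ell_i$ on $\Pi\setminus\Sigma_\theta$. Put $f_i=\max\{\ell_i,w\}$. These functions are convex and Lipschitz, have minimum $0$, and satisfy $|f_i-f_j|\le2(1+\theta)$ on $\Pi$.

\item We claim that there are no $i,j,x,z$ with
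\[
f_i(x)>f_i(z)+1+\theta\qquad\text{and}\qquad f_j(z)>f_j(x)+1+\theta .
\]
Suppose otherwise. Then $i\ne j$, and by symmetry we may assume $\ell_i(v_j)=16/13$. If $f_i(x)=w(x)$, then $f_j(x)\ge f_i(x)$, which gives $f_j(z)>f_i(z)+2(1+\theta)$. This is impossible. Hence $f_i(x)=\ell_i(x)>w(x)$, and so $x\in\Sigma_\theta$. Likewise, $f_j(z)=\ell_j(z)$ and $z\in\Sigma_\theta$. It follows that $\ell_i(x)-\ell_i(z)$ and $\ell_j(z)-\ell_j(x)$ both exceed $1+\theta$. Then $h_{ij}(x)-h_{ij}(z)>1+\theta$, a contradiction.

By the claim and \eqref{eq:adm}, one table of answers is admissible for all the $f_i$ at noise level $1+2\theta$. At every point, the average of the $f_i$ is at least $\frac{14d}{13(d+1)}$. So the expected error is at least this large for some $f_i$. Taking $\theta$ small and rescaling proves (b). For $d=14$ the constant is $196/195>1$, and larger dimensions follow by ignoring the extra coordinates. \qed
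\end{enumerate}
\end{proof}

\section{Conclusion}

For convex Lipschitz functions on a segment or a square, the order of the number of comparisons is now known for every accuracy from $MR/10$ down to the noise level $\Delta$ itself. Randomization does not change this order. Below $\Delta$, our theorems leave undecided only an interval of accuracies of length less than $\Delta^2/(MR)$.

The results concern oracle complexity. The constants in the selection step are very large, and we do not claim that the method is practical in its present form. In dimensions $d\ge3$ we bound the best guaranteed error but do not determine it. For large $d$ and large $MR/\Delta$ it lies between $1.07\Delta$ and $1.21\Delta$. Whether the error $\Delta$ can be guaranteed for $3\le d\le13$ remains open.

\begin{thebibliography}{99}

\bibitem{AFHN} Ajtai, M., Feldman, V., Hassidim, A., Nelson, J.: Sorting and selection with imprecise comparisons. ACM Trans. Algorithms 12(2) (2016). arXiv:1501.02911

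\bibitem{AK} Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. 74(1), 97--114 (2008)

\bibitem{BKM} Bousquet, O., Kane, D., Moran, S.: The optimal approximation factor in density estimation. In: COLT (2019)

\bibitem{CKGL} Chervonenkis, B., Krasnov, A., Gasnikov, A., Lobanov, A.: Nesterov's method of dichotomy via Order Oracle: The problem of optimizing a two-variable function on a square. arXiv:2409.11077 (2024)

\bibitem{JNR} Jamieson, K.G., Nowak, R.D., Recht, B.: Query complexity of derivative-free optimization. In: NIPS (2012)

\bibitem{Lob} Lobanov, A.: A few accelerated results when the oracle can only compare function values. arXiv:2612.48260 (2026)

\bibitem{LGK} Lobanov, A., Gasnikov, A., Krasnov, A.: Acceleration exists! Optimization problems when oracle can only compare objective function values. arXiv:2402.09014 (2024)

\bibitem{NY} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

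\bibitem{PS} Pasechnyuk, D.A., Stonyakin, F.S.: One method for minimization a convex Lipschitz-continuous function of two variables on a fixed square. Computer Research and Modeling 11(3), 379--395 (2019)

\bibitem{Pro} Protasov, V.Yu.: Algorithms for approximate calculation of the minimum of a convex function from its values. Math. Notes 59(1), 69--74 (1996)

\bibitem{RM} Richt\'arik, P., Mahran, A.: Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533 (2026)

\bibitem{RL} Risteski, A., Li, Y.: Algorithms and matching lower bounds for approximately-convex optimization. In: NIPS (2016)

\bibitem{Roc} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

\bibitem{SKM} Saha, A., Koren, T., Mansour, Y.: Dueling convex optimization. In: ICML (2021)

\end{thebibliography}

\end{document}
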